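\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[The Limits of Training through Convex Programming]{The Limits of Deep Neural Network Training through Linear and Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bienstock, Mu\~noz and Pokutta encoded all training problems of a neural network architecture in one polytope, of size exponential in the number $N$ of parameters. They left open whether the dependence on $N$ or on the depth can be made polynomial. We prove, with no complexity assumption, that no data-independent linear or semidefinite program does much better than enumerating the networks. This holds even if the program is only a relaxation, and is only required not to fit pure noise. For fully-connected ReLU networks with $n$ inputs, width $w\ge n$ and $k$ layers, all above an absolute constant, every relaxation of size at most $w^{ckN}$ fits all labelings of some set of $2^{c\min\{n,k,\sqrt w\}}\,kN\log w$ inputs. The networks themselves can do this on only $O(kN\log w)$ inputs. Hence the smallest formulation of constant accuracy has size $w^{\Theta(kN)}$. For linear programs we also show that any large family of weakly correlated hypotheses gives a lower bound. At constant depth and width $n$, a linear relaxation therefore either has size $2^{\Omega(N)}$ or fits random labels on $2^{\Omega(n)}$ uniformly random inputs.
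\end{abstract}

\maketitle

\section{Introduction}

Training a neural network $f$ with parameter space $\Phi$ on a sample $(x^i,y^i)_{i=1}^D$ means solving the \emph{empirical risk minimization problem (ERM)}
\begin{equation}\label{eq:erm}
\min_{\phi\in\Phi}\ \frac1D\sum_{i=1}^D\ell(f(x^i,\phi),y^i),
\end{equation}
where $\ell$ is a loss function. A long line of work seeks to replace this non-convex problem by a convex one with provable guarantees. Bienstock, Mu\~noz and Pokutta \cite{BMP} showed that this can be done for every Lipschitz architecture, with a polytope that is written down before the data are seen. Its size is linear in $D$ but exponential in the number $N$ of parameters. Whether a polynomial dependence on $N$, or on the depth, is achievable was left open there.

A lower bound for that particular polytope would not settle the matter. One does not need the exact convex hull of the networks in order to learn. A larger and simpler convex set serves equally well, provided that it cannot fit arbitrary labels on a sample of reasonable size. This is how the improper learning algorithms of \cite{ZLJ,GKKT} avoid the hardness of \eqref{eq:erm}. The real question is therefore whether a \emph{small} convex relaxation of deep networks can be statistically useful, possibly at the price of more data.

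We answer it in the negative for linear and semidefinite programs. A relaxation of deep ReLU networks is either about as large as a list of all the networks, or it contains every lookup table on a very large set of inputs.

\subsection{Related Work}

Hardness results for \eqref{eq:erm} rest on complexity assumptions; see \cite{GKMR,FHN,FH,Const}, and \cite{ABMM} for an exact algorithm for one hidden layer. The same is true of hardness results for improper learning, whose link with the fitting of random labels is developed in \cite{DLS}. Unconditional bounds are known for kernel methods \cite{KMS} and for statistical queries \cite{BFJKMR}. Kernel bounds concern the dimension of a linear space of functions, so they cannot exceed the number of possible inputs. Ours can be exponential in a power of that number.

Lower bounds for extended formulations are known for the cut polytope and for constraint satisfaction problems \cite{FMPTW,CLRS,LRS,KMR}, including random ones \cite{BCR}, and in terms of treewidth \cite{FMP}. Our notion of formulation follows \cite{CLRS,BPZ}, and our use of random restrictions follows \cite{CLRS,LRS,KMR}. The transfer theorems of those three papers lose at least a polynomial in the exponent. They cannot match the size in \cite{BMP}, so we prove the statements that we need. Hertrich and Loho \cite{HL} use extension complexity to bound the size of networks, which is a different question.

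Trade-offs between the strength of a relaxation and its sample complexity were studied in \cite{CJ}. Closest in spirit to our work is that of Barak and Moitra \cite{BM}. They obtain sample lower bounds for one family of relaxations, the sum-of-squares relaxations of tensor completion, from the construction of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. We use that construction too, but our bounds hold for all semidefinite relaxations.

\subsection{Contribution}

We consider the fully-connected ReLU networks of \cite[Section 4.1]{BMP}, with $n$ inputs, one output, $k$ layers, width $w\ge n$ and $N$ coefficients in $[-1,1]$. The loss is the absolute, quadratic or hinge loss. Put
\[
V\doteq kN\log w,\qquad \nu\doteq\min\{n,k,\sqrt w\},
\]
and assume that $\nu$ exceeds an absolute constant. Up to a small error there are only $2^{O(V)}$ networks. They can be listed by a linear program of size $2^{O(V)}$, and they cannot fit all labelings of more than $O(V)$ inputs.

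\subsubsection{Small relaxations memorize}
Every linear or semidefinite relaxation of size at most $2^{cV}$ fits \emph{every} labeling of some set of $2^{c\nu}V$ inputs, up to an error $2^{-cV}$ (Main Theorem~\ref{thm:main}). In particular, if $k\ge n$ and $w\ge n^2$, then a relaxation has either the size of enumeration, up to a constant in the exponent, or a capacity exponential in the input dimension.

\subsubsection{The size of the best formulation}
For $w^{-k}\le\epsilon\le1/4$, the smallest relaxation that approximates \eqref{eq:erm} within $\epsilon$ has size $w^{\Theta(kN)}$ (Corollary~\ref{cor:tight}). Thus no polynomial dependence on $N$ or $k$ is possible, even in fixed input dimension. It also follows that the smaller bound in terms of the treewidth of the network, stated in \cite[Section 5]{BMP}, does not hold (Section~\ref{sec:structure}).

\subsubsection{A general criterion for linear programs}
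For linear relaxations we prove a bound for arbitrary hypothesis classes (Theorem~\ref{thm:lp}). Its only assumption is the one behind statistical query lower bounds: almost all pairs of hypotheses are weakly correlated. It applies to i.i.d.\ samples, and gives an exponential sample bound already at constant depth (Theorem~\ref{thm:shallow}). Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{A relaxation of at most the stated size fits pure noise on the stated set of inputs.}\label{tab}
\begin{tabular}{llll}
\hline
Architecture & Relaxation & Size & Inputs\\
\hline\hline
any, with $\nu$ large & semidefinite & $w^{ckN}$ & $2^{c\nu}V$ points\\
$k\ge n$, $w\ge n^2$ & semidefinite & $w^{ckN}$ & $2^{cn}V$ points\\
$k=10$, $w=n$ & linear & $2^{cN}$ & $2^{cn}$ random points of $\{\pm1\}^n$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Our bounds concern programs whose feasible region is fixed before the sample is seen. They are not running-time bounds for arbitrary algorithms. Some restriction of this kind is needed, since a program tailored to one sample can be a single point \cite[Section 3.4]{BMP}. We make no attempt to optimize the absolute constants, which are very large.
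\end{remark}

Section~\ref{sec:prelim} defines relaxations and develops our tools. Section~\ref{sec:general} proves two lower bounds for abstract hypothesis classes, and Section~\ref{sec:networks} applies them to networks. Sections~\ref{sec:structure} and~\ref{sec:gen} give the consequences for network structure and for generalization, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[p]\doteq\{1,\dots,p\}$, and logarithms are in base $2$. For $v\in\{\pm1\}^p$ and $S\subseteq[p]$ let $v_S\doteq\prod_{j\in S}v_j$. Expectations over finite sets are uniform unless stated otherwise. The Frobenius norm is $\|\cdot\|_F$, and PSD means symmetric positive semidefinite. All implied constants are absolute.

\subsection{Neural networks}

Let $\sigma(t)\doteq\max\{0,t\}$. We denote by $\cN(n,w,k)$ the family of functions
\[
f(\cdot,\phi)=T_k\circ\sigma\circ\dots\circ\sigma\circ T_1:[-1,1]^n\to\R
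\]
with $k-1$ hidden layers of $w$ neurons, where $\phi\in\Phi=[-1,1]^N$ collects the weights and biases of the affine maps $T_l$. The coordinates of the outputs of these maps are the \emph{node computations}. We always assume $k\ge3$ and $w\ge\max\{n,2\}$, so that $kw^2/3\le N\le2kw^2$.

The loss $\ell(t,y)$ is one of $|t-y|$, $(t-y)^2$ and $\max\{0,1-ty\}$. Labels in $\{\pm1\}$ suffice for our lower bounds. For such labels $\ell(y,y)=0$ and $\ell(-y,y)\le4$, and $\ell(t,y)\ge1$ whenever $ty\le0$.

\begin{lemma}\label{lem:count}
\begin{enumerate}[(a)]
\item The node computations and the loss $\ell(f(x,\phi),y)$ are $w^{O(k)}$-Lipschitz in $(x,\phi,y)\in[-1,1]^{n+N+1}$, in the infinity norm.
\item There is a constant $C_0$ such that every set of $D\ge C_0V$ inputs has a labeling for which the optimum of \eqref{eq:erm} is at least $1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $l$, the node computations of layer $l$ are bounded by $(w+1)^l$, and they change by at most $(l+1)(w+1)^l\eta$ when $(x,\phi)$ moves by $\eta$. This gives (a).

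By (a), there are $2^{O(V)}$ networks such that every network has all its losses within $1/24$ of one of them. Choose the labels uniformly at random. For a fixed network, Hoeffding's inequality shows that $y^if(x^i,\phi)\le0$ for at least $3D/8$ indices, except with probability $e^{-D/32}$. A union bound gives (b), as $3/8-1/24=1/3$.
\end{proof}

The next lemma lets us design networks with larger coefficients.

\begin{lemma}\label{lem:normalize}
Consider a ReLU network with $k_0$ hidden layers of at most $w$ neurons, in which a neuron of the last hidden layer outputs $\zeta(x)\in[0,1]$ for all $x\in[-1,1]^n$. Suppose that the biases and the first-layer weights are at most $w^e$ in absolute value, with $e\in\mathbb N$, and that the other weights are at most $w$. Then $1-2\zeta\in\cN(n,w,k)$ for all $k\ge2k_0+e+1$.
\end{lemma}

\begin{proof}
Multiply the node computations of layer $l$ by $w^{-(e+l-1)}$. Since $\sigma$ is positively homogeneous, this is achieved with coefficients in $[-1,1]$. Use one more layer to copy $w^{-(e+k_0-1)}\zeta$ to $w$ neurons. Then $e+k_0-1$ layers with all weights equal to $1$ produce $w$ copies of $\zeta$. Pad with identity layers, and let the output subtract two copies from $1$.
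\end{proof}

\subsection{Data-independent relaxations}

\begin{definition}\label{def:relax}
Let $\cH$ be a family of real functions on a set $Z$. A \emph{relaxation of $\cH$ of size $r$} consists of a set $P=\{u:M(u)\succeq0\}$, where $M$ is an affine map from a finite-dimensional affine space to the symmetric $r\times r$ matrices, and of affine functions $L_{z,y}$ for $(z,y)\in Z\times\{\pm1\}$. For each $h\in\cH$ there must be $u^h\in P$ with
\[
L_{z,y}(u^h)\le\ell(h(z),y)\qquad\text{for all }(z,y).
\]
The relaxation is \emph{linear} if the matrices $M(u)$ are diagonal.
\end{definition}

Given a sample, one minimizes $\frac1D\sum_iL_{z^i,y^i}(u)$ over $P$. The relaxation is \emph{$\epsilon$-accurate} if, for every sample, the result is at least the ERM optimum minus $\epsilon$. The size of a linear relaxation is its number of inequalities. Variables, equations and bit lengths are free, and points of $P$ need not correspond to hypotheses. A relaxation of $\cH$ is also a relaxation of every subfamily, restricted to any subset of $Z$.

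The basic example is \emph{enumeration}. By Lemma~\ref{lem:count}(a), a grid of $(w^{O(k)}/\epsilon)^N$ parameter vectors approximates the losses of every network within $\epsilon$. Let $P$ be the simplex on this grid, and set
\begin{equation}\label{eq:enum}
L_{x,y}(u)\doteq\sum_\phi u_\phi\,\ell(f(x,\phi),y)-\epsilon.
\end{equation}
This is an $\epsilon$-accurate linear relaxation of $\cN(n,w,k)$. Each data-dependent face of the polytope of \cite{BMP} is a copy of such a simplex.

\begin{definition}
A relaxation \emph{fits} a sample \emph{within $\delta$} if some $u\in P$ satisfies $L_{z^i,y^i}(u)\le\delta$ for all $i$. It \emph{$\delta$-memorizes} a set $X\subseteq Z$ if it fits every labeling of $X$ within $\delta$.
\end{definition}

We will find such points as affine combinations of the $u^h$, with weights of both signs. The normalization in the next lemma plays the role of the rescaling in \cite{BDP}. Families may list a function more than once.

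\begin{lemma}\label{lem:signed}
Let $\cH$ be a finite family of functions from a finite set $Z$ to $\{\pm1\}$, with a relaxation of size $r$. Put $\bar r\doteq r+2|Z|$. There are PSD matrices $A(h)$, $h\in\cH$, of a common order at most $\bar r$ and with $\tr A(h)\le\bar r$, that have the following property. If $\psi:\cH\to\R$ and $\delta\ge0$ satisfy $\E\psi=1$ and $\E[\psi A]\succeq-\delta I$, then some $u\in P$ satisfies
\[
L_{z,y}(u)\le2\,\bigl|1-y\,\E_h[\psi(h)h(z)]\bigr|+4\delta\qquad\text{for all }(z,y).
\]
If the relaxation is linear, the matrices $A(h)$ are diagonal.
\end{lemma}

\begin{proof}
The matrices
\[
M'(h)\doteq M(u^h)\oplus\diag\bigl(\ell(h(z),y)-L_{z,y}(u^h)\bigr)_{z,y}
\]
are PSD of order $\bar r$. Restrict them to the sum $Y$ of their ranges, which is a coordinate subspace in the linear case. Choose a probability vector $\omega$ on $\cH$ that maximizes the determinant of $M_0\doteq\sum_h\omega_hM'(h)$ on $Y$. Then $M_0$ is positive definite on $Y$, and first-order optimality gives $\tr(M_0^{-1}M'(h))\le\dim Y$ for all $h$. Set $A(h)\doteq M_0^{-1/2}M'(h)M_0^{-1/2}$, so that $\sum_h\omega_hA(h)=I$.

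Given $\psi$, let $\pi_h\doteq(\psi(h)/|\cH|+\delta\omega_h)/(1+\delta)$. These numbers sum to $1$ and $\sum_h\pi_hA(h)\succeq0$. Hence $\sum_h\pi_hM'(h)\succeq0$. This says that $u\doteq\sum_h\pi_hu^h$ lies in $P$ and that $L_{z,y}(u)\le\sum_h\pi_h\ell(h(z),y)$. The claim follows from $\ell(h(z),y)=\frac12\ell(-y,y)(1-yh(z))$ and $\ell(-y,y)\le4$.
\end{proof}

\subsection{Random restrictions of matrix-valued functions}

Let $A$ be a PSD-valued function of $t\in\{\pm1\}^{p\times b}$, which we view as $p$ blocks of $b$ bits. We keep one bit from each block and average over the others: for $\alpha\in[b]^p$ and $v\in\{\pm1\}^p$, let
\[
t_\alpha\doteq(t_{1,\alpha_1},\dots,t_{p,\alpha_p}),\qquad A_\alpha(v)\doteq\E[A(t)\mid t_\alpha=v].
\]
The following lemma is our main tool. It writes $A_\alpha$ as a sum of squares in which terms of high degree are exponentially small.

\begin{lemma}\label{lem:gram}
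Let $\lambda\doteq b^{1/4}$, and let the matrices $A(t)$ have order $r$. For each $\alpha$ there is a PSD matrix $G_\alpha$, made of $r\times r$ blocks $G_\alpha[S,T]$ with $S,T\subseteq[p]$, such that
\begin{equation}\label{eq:gram}
A_\alpha(v)=\sum_{S,T}\lambda^{-|S|-|T|}\,v_Sv_T\,G_\alpha[S,T]\qquad\text{for all }v,
\end{equation}
and $\E_\alpha\|G_\alpha\|_F^2\le2^p\,\E_t\|A(t)\|_F^2$.
\end{lemma}

\begin{proof}
We use a variant of the Powers--St\o rmer inequality \cite{PS}: for PSD matrices $Q_+,Q_-$,
\begin{equation}\label{eq:ps}
\|(Q_+-Q_-)^2\|_F\le\|Q_+^2-Q_-^2\|_F.
\end{equation}
To see it, put $\Delta=Q_+-Q_-$ and $\Sigma=Q_++Q_-$, and work in an orthonormal eigenbasis of $\Delta$. The $j$-th diagonal entry of $Q_+^2-Q_-^2=\frac12(\Delta\Sigma+\Sigma\Delta)$ is $\Delta_{jj}\Sigma_{jj}$, and $\Sigma_{jj}\ge|\Delta_{jj}|$.

Suppose first that $p=1$. Let $\bar A\doteq\E A(t)$ and $\hat A_i\doteq\E[t_iA(t)]$, so that $A_i(\pm1)=\bar A\pm\hat A_i$. Fix $i\in[b]$ and define
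\[
Q_\pm\doteq A_i(\pm1)^{1/2},\qquad Q_0\doteq\tfrac12(Q_++Q_-),\qquad Q_1\doteq\tfrac12(Q_+-Q_-).
\]
Let $G_i\doteq Y^{\top}Y$, where $Y\doteq[\,Q_0\ \ \lambda Q_1\,]$. Then \eqref{eq:gram} is the identity $A_i(v)=(Q_0+vQ_1)^2$. Since $Q_0^2+Q_1^2=\bar A$, inequality \eqref{eq:ps} gives
\[
\|G_i\|_F=\|YY^\top\|_F=\|\bar A+(\lambda^2-1)Q_1^2\|_F\le\|\bar A\|_F+\tfrac12\sqrt b\,\|\hat A_i\|_F.
\]
Squaring, averaging over $i$ and applying Bessel's inequality, we obtain
\[
\E_i\|G_i\|_F^2\le2\|\bar A\|_F^2+\tfrac12\sum_{i=1}^b\|\hat A_i\|_F^2\le2\,\E\|A(t)\|_F^2.
\]

Now let $p>1$, and write $t=(t',t_p)$, where $t_p$ is the last block. For each fixed $t'$, apply the case $p=1$ to $A(t',\cdot)$. This gives PSD matrices $G_i(t')$ of order $2r$ with $\E_{i,t'}\|G_i(t')\|_F^2\le2\,\E\|A(t)\|_F^2$ and
\begin{equation}\label{eq:step}
\E[A(t',t_p)\mid t',\,t_{p,i}=v_p]=\sum_{s,s'\in\{0,1\}}(v_p/\lambda)^{s+s'}G_i(t')[s,s'].
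\end{equation}
For each $i$, apply the induction hypothesis to the PSD-valued function $t'\mapsto G_i(t')$. We obtain matrices $G_{(\alpha',i)}$, for $\alpha'\in[b]^{p-1}$, that satisfy the required norm bound. Their blocks have order $2r$ and are indexed by pairs of subsets of $[p-1]$. Split each block into four, according to whether $p\in S$ and whether $p\in T$. The right-hand side of \eqref{eq:step} is linear in $G_i(t')$, so taking its expectation conditional on $t'_{\alpha'}=(v_1,\dots,v_{p-1})$ gives \eqref{eq:gram}.
\end{proof}

\section{Small relaxations fit arbitrary labels}\label{sec:general}

\subsection{Semidefinite relaxations of products of tables}

Let $\cT(q,m)$ be the family of functions
\[
h_t(z)\doteq t_1(z_1)\,t_2(z_2)\cdots t_q(z_q),\qquad z\in[m]^q,
\]
indexed by \emph{tables} $t_1,\dots,t_q:[m]\to\{\pm1\}$. It has at most $2^{qm}$ members, so it shatters at most $qm$ points.

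We need the construction of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} with constants that do not depend on $q$, so we include its proof. Fix $\gamma\doteq2^{-28}$.

\begin{lemma}\label{lem:pseudo}
Let $q\ge8$, $m_0\ge2^{25}$, $p=qm_0$ and $D=2^qm_0$. Split $[p]$ into $q$ groups of size $m_0$. There are distinct sets $E_1,\dots,E_D\subseteq[p]$, each with exactly one element in every group, with the following property. For every $y\in\{\pm1\}^D$ there are numbers $\Psi_U\in\{0,\pm1\}$, $U\subseteq[p]$, such that $\Psi_\emptyset=1$, $\Psi_{E_i}=y^i$ for all $i$, and the matrix $(\Psi_{S\triangle T})_{|S|,|T|\le\gamma p}$ is PSD.
\end{lemma}

\begin{proof}
For $I\subseteq[D]$ let $E_I$ be the symmetric difference of the sets $E_i$ with $i\in I$. Put $s\doteq\lfloor2^{-24}m_0\rfloor$, so that $s\ge2$ and $s\ge2^{-25}m_0$. We claim that the sets can be chosen so that
\begin{equation}\label{eq:expand}
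|E_I|\ge q|I|/2\qquad\text{whenever }|I|\le s.
\end{equation}
Choose all their elements independently and uniformly in the respective groups. Fix $I$ of size $j\in[s]$ and reveal its $qj$ elements one by one. Each repeats an earlier one with conditional probability at most $j/m_0$. If there are at most $qj/4$ repeats, then at least $qj/2$ elements occur exactly once. Hence \eqref{eq:expand} fails for some $I$ of size $j$ with probability at most
\[
\Bigl(\frac{eD}{j}\Bigr)^j2^{qj}\Bigl(\frac j{m_0}\Bigr)^{qj/4}=\Bigl(e\,4^q\Bigl(\frac j{m_0}\Bigr)^{q/4-1}\Bigr)^j\le(e\,2^{-q})^j.
\]
Here we used $q/4-1\ge q/8$ and $j/m_0\le2^{-24}$. The sum over $j\ge1$ is less than $1$, which proves the claim. The case $|I|=2$ shows that the sets are distinct.

Given $y$, put $\Psi_U\doteq\prod_{i\in I}y^i$ if $U=E_I$ for some $I$ with $|I|\le s/2$, and $\Psi_U\doteq0$ otherwise. By \eqref{eq:expand}, such an $I$ is unique. For sets of size at most $\gamma p$, write $S\sim T$ if $\Psi_{S\triangle T}\ne0$. Suppose that $S\triangle S'=E_I$ and $S'\triangle T=E_{I'}$ with $|I|,|I'|\le s/2$. Then $S\triangle T=E_{I\triangle I'}$, and \eqref{eq:expand} gives $|I\triangle I'|\le4\gamma p/q\le s/2$. Therefore $S\sim T$ and $\Psi_{S\triangle T}=\Psi_{S\triangle S'}\Psi_{S'\triangle T}$. So $\sim$ is an equivalence relation, and the matrix is block diagonal with one PSD block of rank one for each class.
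\end{proof}

\begin{theorem}\label{thm:sdp}
There are constants $c_0>0$ and $m_*$ such that the following holds for all $q\ge8$ and $m\ge m_*$. Every relaxation of $\cT(q,m)$ of size at most $2^{c_0qm}$ must $2^{-c_0qm}$-memorize a set of at least $c_02^qm$ points.
\end{theorem}

\begin{proof}
Let $b\doteq16^{4/\gamma}$, so that $\lambda=b^{1/4}$ satisfies $\lambda^\gamma=16$. Put $c_0\doteq1/(2b)$, $m_0\doteq\lfloor m/b\rfloor\ge c_0m$ and $p\doteq qm_0$. We use only the first $bm_0$ entries of each table, and divide them into $m_0$ blocks of $b$ bits. The tables then form a point $t\in\{\pm1\}^{p\times b}$, and the blocks of each table form one group in $[p]$. The domain is $Z=[bm_0]^q$. For large $m_*$ we have $m_0\ge2^{25}$ and $2|Z|\le2^p$, so $\bar r\le2^{p+1}$.

Let $A(t)$ be the matrices of Lemma~\ref{lem:signed}. They satisfy $\|A(t)\|_F\le\tr A(t)\le\bar r$. By Lemma~\ref{lem:gram} we can fix $\alpha$ with $\|G_\alpha\|_F\le2^{p/2}\bar r$. Take $E_1,\dots,E_D$ from Lemma~\ref{lem:pseudo}. Let $z^i\in Z$ be the point that selects bit $\alpha_j$ of block $j$, for each $j\in E_i$. These $D\ge c_02^qm$ points are distinct, and $h_t(z^i)=(t_\alpha)_{E_i}$.

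Given any labels $y\in\{\pm1\}^D$, define $\psi(t)\doteq\sum_U\Psi_U\,(t_\alpha)_U$. Then $\E\psi=1$ and $\E[\psi(t)h_t(z^i)]=y^i$. By \eqref{eq:gram},
\[
\E[\psi A]=\sum_{S,T}\lambda^{-|S|-|T|}\,\Psi_{S\triangle T}\,G_\alpha[S,T].
\]
The terms with $|S|,|T|\le\gamma p$ sum to a PSD matrix. Indeed, their scalar coefficients form a PSD matrix, which is a sum of matrices $(a_Sa_T)_{S,T}$, and $\sum_{S,T}a_Sa_TG_\alpha[S,T]\succeq0$. There are at most $4^p$ other terms. By the Cauchy--Schwarz inequality their sum has norm at most
\[
\lambda^{-\gamma p}\,2^p\,\|G_\alpha\|_F\le2^{-4p}\cdot2^{3p/2}\cdot2^{p+1}=2^{1-3p/2}\doteq\delta.
\]
So $\E[\psi A]\succeq-\delta I$, and Lemma~\ref{lem:signed} gives $u\in P$ with $L_{z^i,y^i}(u)\le4\delta\le2^{-p}$ for all $i$.
\end{proof}

\subsection{Linear relaxations of weakly correlated classes}

For linear relaxations no product structure is needed, and the sample can be drawn from a fixed distribution $\mu$ on $Z$. Write $\langle h,h'\rangle\doteq\E_{z\sim\mu}[h(z)h'(z)]$. In the proof below, $\psi$ is a truncated likelihood ratio, as in \cite{BHKKMP,BCR}. The repeated conditioning is in the spirit of \cite{GLMWZ,KMR}.

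\begin{theorem}\label{thm:lp}
Let $\cH$ be a finite family of functions from a finite set $Z$ to $\{\pm1\}$, and let $D\ge4$ and $d\ge1$ be integers. Suppose that independent uniform $h,h'\in\cH$ satisfy
\[
\Pr\bigl[\,|\langle h,h'\rangle|>D^{-16}\bigr]\le D^{-32d}.
\]
Consider a linear relaxation of $\cH$ of size $r\le D^d-2|Z|$. Fix any labels $y\in\{\pm1\}^D$, and draw $z^1,\dots,z^D$ independently from $\mu$. With probability at least $1-1/D$, the relaxation fits $(z^j,y^j)_{j=1}^D$ within $20D^{-d}$.
\end{theorem}

\begin{proof}
Put $\kappa\doteq D^{-16}$ and $\tau\doteq D^{-d}$. We write $\E$ for the expectation over $h$ and $\E_z$ for that over the sample. Define the following functions of $h$:
\[
v_j\doteq y^jh(z^j),\qquad\psi\doteq\sum_{U\subseteq[D],\,|U|\le d}v_U.
\]
If $a:\cH\to\R_{\ge0}$ does not depend on the points $z^j$ with $j\in U$, then averaging over those points gives
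\begin{equation}\label{eq:moment}
\E_z\bigl(\E[av_U]\bigr)^2=\E_{h,h'}\bigl[a(h)a(h')\langle h,h'\rangle^{|U|}\bigr]\le\kappa^{|U|}(\E a)^2+\kappa^{2d}\|a\|_\infty^2.
\end{equation}
Let $\Theta(a)\doteq\sum_{d\le|U|\le2d}|\E[av_U]|$. This sum has at most $D^{2d}$ terms. For a fixed $a:\cH\to[0,D^d]$, inequality \eqref{eq:moment} gives $\E_z\Theta(a)\le2D^{-5d}$, and therefore
\begin{equation}\label{eq:theta}
\Pr[\Theta(a)>\tau]\le2D^{-4d}.
\end{equation}

\emph{Approximate nonnegativity.} Fix $a:\cH\to[0,D^d]$. We show that $\E[a\psi]\ge-2\tau$, except with probability $3D^{-4d}$. For $J\subseteq[D]$ with $|J|\le d$, let $a_J\doteq a\prod_{j\in J}(1+v_j)$, so that $0\le a_J\le D^{2d}$. Call $U\subseteq[D]\setminus J$ \emph{bad for $J$} if $1\le|U|\le d$ and
\[
|\E[a_Jv_U]|>(2D)^{-|U|}(\E a_J+\tau).
\]
Condition on the points indexed by $J$. Since $\kappa^{2d}D^{4d}\le\kappa^d\tau^2$, the bound \eqref{eq:moment} for $a_J$ is at most $\kappa^{|U|}(\E a_J+\tau)^2$. So $U$ is bad for $J$ with conditional probability at most $(4D^2\kappa)^{|U|}$.

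Start with $J=\emptyset$. While $|J|\le d$ and some set is bad for $J$, add such a set to $J$. A given sequence of disjoint nonempty sets of total size $t$ arises in this way with probability at most $(4D^2\kappa)^t$, and there are at most $(2D)^t$ such sequences. Hence the process ends with $|J|>d$ with probability at most $\sum_{t>d}(8D^3\kappa)^t\le D^{-10d}$. Otherwise it ends with $|J|\le d$ and with no bad set, and then
\[
\sum_{U\cap J=\emptyset,\ |U|\le d}\E[a_Jv_U]\ \ge\ \E a_J-(\E a_J+\tau)\Bigl(\bigl(1+\tfrac1{2D}\bigr)^D-1\Bigr)\ \ge\ -\tau.
\]
The left-hand side is the sum of $\E[av_U]$ over all $U$ with $|U\setminus J|\le d$. It differs from $\E[a\psi]$ only by terms with $d<|U|\le2d$. Thus $\E[a\psi]\ge-\tau-\Theta(a)$, and \eqref{eq:theta} proves the claim.

The matrices $A(h)$ of Lemma~\ref{lem:signed} are diagonal. They have at most $D^d$ diagonal entries, each a function $\cH\to[0,D^d]$. So $\E[\psi A]\succeq-2\tau I$, except with probability $3D^{-3d}$.

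\emph{Normalization and fit.} By \eqref{eq:moment} with $a=1$,
\[
\E_z|\E\psi-1|\le\sum_{t=1}^d2D^t\kappa^{t/2}\le4D^{-7}.
\]
So $\E\psi\ge1/2$, except with probability $8D^{-7}$. Since $(1-v_j)(1+v_j)=0$,
\[
(1-v_j)\psi=(1-v_j)\sum_{|U|=d,\ j\notin U}v_U.
\]
Hence $|\E[(1-v_j)\psi]|\le\Theta(1)\le\tau$ for all $j$, except with probability $2D^{-4d}$.

The total failure probability is at most $13D^{-3}\le1/D$. Outside this event, apply Lemma~\ref{lem:signed} to $\psi/\E\psi$ with $\delta=4\tau$. It gives $u\in P$ with $L_{z^j,y^j}(u)\le4\tau+16\tau$ for all $j$.
\end{proof}

\section{Lower bounds for feed-forward neural networks}\label{sec:networks}

It remains to find these hypothesis classes inside $\cN(n,w,k)$. We need no control over the other networks of the architecture, since a relaxation of all of them is a relaxation of those that we construct.

Let $\chi(t)$ be the distance from $t$ to the nearest even integer. This is the sawtooth function, whose use in deep networks goes back to \cite{Tel}. We rely on three elementary facts.
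\begin{enumerate}[(i)]
\item A nonnegative value is carried through a layer by one neuron, and $|t-j|=\sigma(t-j)+\sigma(j-t)$.
\item Let a continuous function on $[t_0,t_j]$ be affine between the points $t_0<\dots<t_j$, with slopes bounded by $S$. Then it is its value at $t_0$ plus a combination of $\sigma(t-t_0),\dots,\sigma(t-t_{j-1})$, with coefficients bounded by $2S$.
\item For $\theta\in[0,1]$ and an integer $\Delta\ge0$, the value $\sigma(\theta-\Delta)$ is $\theta$ if $\Delta=0$, and $0$ otherwise.
\end{enumerate}

\subsection{Deep fully-connected networks}

The next construction stores $\Theta(k\log w)$ bits per weight and reads them by bit extraction, as in the VC-dimension lower bound of \cite{BHLM}. We need in addition that the coefficients are normalized, and that $q$ entries can be read independently with no loss in the total storage.

\begin{lemma}\label{lem:embed}
There are constants $C_1,c_1>0$ such that the following holds whenever $1\le q\le\nu/C_1$. There are an integer $m$ with $c_1V\le qm\le V$, an injective map $z\mapsto x(z)$ from $[m]^q$ to $[-1,1]^n$, and parameters $\phi_t\in\Phi$ such that
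\[
f(x(z),\phi_t)=h_t(z)\qquad\text{for all }h_t\in\cT(q,m)\text{ and }z\in[m]^q.
\]
All node computations of these networks lie in $[-1,1]$ on $[-1,1]^n$. If $n\ge4q\lceil\log(kw)\rceil$, the points $x(z)$ can be taken in $\{\pm1\}^n$.
\end{lemma}

\begin{proof}
Let $W\doteq\lfloor w/4\rfloor$, $H\doteq\lfloor k/(C_1q)\rfloor\ge1$ and $K\doteq qH$. Let $R=2^\rho$ be the largest power of two not exceeding $\sqrt w$. Each table consists of $H$ \emph{pages}, and each page is a $W\times W$ array of words of $K\rho$ bits. Thus $m=HW^2K\rho$, and $qm=K^2W^2\rho$ lies between $c_1V$ and $V$. We represent the entry $+1$ by the bit $0$, and $-1$ by the bit $1$. An address in table $i$ is a quadruple
\[
z_i=(g_i,r_i,c_i,e_i)\in[H]\times[W]\times[W]\times[K\rho],
\]
giving the page, row, column and bit position. With $B\doteq Kw$, let $x(z)$ be $z/B$ padded with zeros. Alternatively, write each of the $4q$ integers in binary on $\lceil\log B\rceil$ coordinates with values $\pm1$, and pad with ones. In both cases the first layer recovers these integers, and later layers carry them as long as they are needed.

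\emph{Encoding of words.} For $a\in\{0,\dots,R-1\}$ let $I_a\doteq[a/R,(a+\frac12)/R]$. The map $\tau(s)\doteq\chi(2Rs)$ sends each $I_a$ onto $[0,1]$. Split a word into $K$ digits $a_0,\dots,a_{K-1}$ of $\rho$ bits. By backward induction there is $\theta\in[0,1]$ whose iterates satisfy $\tau^l(\theta)\in I_{a_l}$ for all $l$. Let $\theta_{i,g}(j,c)$ be this number for the word in row $j$ and column $c$ of page $g$ of table $i$. For $j\in[\rho]$, let $\beta_j:[0,1]\to[0,1]$ be continuous, equal on $I_a$ to the $j$-th bit of $a$, and affine on each gap.

\emph{First stage: fetching the words.} We treat the $K$ pairs $(i,g)$ one after another, with two layers for each. The first layer computes $\sigma(c_i-j)$ and the two parts of $|r_i-j|$ for all $j\in[W]$, and the two parts of $|g_i-g|$. By (ii), the second layer can compute
\[
\sigma\bigl(\theta_{i,g}(j,c_i)-|r_i-j|-|g_i-g|\bigr),\qquad j\in[W],
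\]
with weights at most $2$. In the following layer these values are added to an accumulator for table $i$. By (iii), this accumulator finally holds $\theta_i\doteq\theta_{i,g_i}(r_i,c_i)$. The stage uses $2K+1$ layers of width at most $3W+2+5q\le w$.

\emph{Second stage: reading the bits.} We treat the $q$ tables in parallel, in rounds $l=0,\dots,K-1$ of two layers. At the start of round $l$, one neuron holds $s=\tau^l(\theta_i)$. The first layer computes $\sigma(s-j/(2R))$ for $0\le j<2R$, and the two parts of $|e_i-l\rho-j|$ for $j\in[\rho]$. The second layer computes $\tau(s)$ and
\[
\sigma\bigl(\beta_j(s)-|e_i-l\rho-j|\bigr),\qquad j\in[\rho].
\]
The latter values are added to a new accumulator, which finally holds the bit at address $z_i$. The stage uses $2K+1$ layers of width at most $6qR\le w$, with weights at most $4R\le w$.

\emph{Third stage: parity.} Let $\xi$ be the sum of the $q$ new accumulators. Two more layers compute $\zeta\doteq\chi(\min\{\xi,q\})$, which lies in $[0,1]$ for every input. On the input $x(z)$ we have $1-2\zeta=h_t(z)$.

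This network has $O(K)$ hidden layers. Its biases, its first-layer weights and its node computations on $[-1,1]^n$ are bounded by $w^e$ for some $e=O(K)$, with implied constants independent of $C_1$. Lemma~\ref{lem:normalize} turns it into a normalized network with $O(K)$ layers, and the proof of that lemma shows that all node computations then lie in $[-1,1]$. Since $K\le k/C_1$, the depth $k$ suffices if $C_1$ is large.
\end{proof}

We can now prove our main result.

\begin{maintheorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds. Let $w\ge n$, let $\nu=\min\{n,k,\sqrt w\}\ge C$, and let $V=kN\log w$. Every linear or semidefinite relaxation of $\cN(n,w,k)$ of size at most $2^{cV}=w^{ckN}$ must $2^{-cV}$-memorize a set of at least $2^{c\nu}V$ inputs.
\end{maintheorem}

\begin{proof}
Apply Lemma~\ref{lem:embed} with $q=\lfloor\nu/C_1\rfloor$. On the inputs $x(z)$, the given relaxation is a relaxation of $\cT(q,m)$, where $qm\ge c_1V$. For large $C$ we have $q\ge8$ and $m\ge m_*$. If $c\le c_0c_1$, Theorem~\ref{thm:sdp} gives a $2^{-cV}$-memorized set of at least $c_0c_12^qV/q$ inputs. This is at least $2^{c\nu}V$ when $c$ is small and $C$ is large.
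\end{proof}

\begin{corollary}\label{cor:tight}
Let $\nu$ exceed a suitable constant, and let $w^{-k}\le\epsilon\le1/4$. The minimum size of an $\epsilon$-accurate relaxation of $\cN(n,w,k)$ is $w^{\Theta(kN)}$, both for linear and for semidefinite relaxations.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:enum}. For the lower bound we may assume $2^{c\nu}\ge C_0$ and $2^{-cV}<1/12$. A relaxation of size at most $2^{cV}$ then memorizes a set of at least $C_0V$ inputs. For the labeling of Lemma~\ref{lem:count}(b), its optimum is below $1/12$, while the ERM optimum is at least $1/3$.
\end{proof}

For fixed and sufficiently large $n$ and $w$, the minimum size is therefore $2^{\Theta(k^2)}$. For fixed and sufficiently large $n$ and $k$, it is $2^{\Theta(N\log N)}$. These lower bounds are witnessed by samples of size $O(V)$, because subsets of a memorized set are memorized.

\subsection{Networks of constant depth}

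At constant depth, Main Theorem~\ref{thm:main} gives the right size, but only $O(V)$ memorized points. For linear programs, Theorem~\ref{thm:lp} gives exponentially many.

\begin{theorem}\label{thm:shallow}
There is a constant $c>0$ such that the following holds for all large $n$, all $w\ge n$ and all $k\ge10$. Consider a linear relaxation of $\cN(n,w,k)$ of size at most $2^{cn^2}$, and draw $\lfloor2^{cn}\rfloor$ independent uniform examples from $\{\pm1\}^n\times\{\pm1\}$. With probability at least $1-2^{-cn}$, the relaxation fits them within $2^{-cn^2}$.
\end{theorem}

\begin{proof}
Let $a\doteq\lfloor n/2\rfloor$. Rescale $2a$ of the input coordinates to vectors $s,t\in[0,1]^a$. For $Q\in\{0,1\}^{a\times a}$, define $h_Q\doteq(-1)^{s^\top Qt}$ on $Z=\{\pm1\}^n$.

One hidden layer computes the terms of
\[
\xi\doteq\sum_{j=1}^a\sigma\bigl((Qt)_j-a(1-s_j)\bigr)\in[0,a^2],
\]
and $\xi=s^\top Qt$ on $Z$. Since $\chi$ is even and $2$-periodic, $\chi(\xi)=\chi(a\chi(\xi/a))$. On the right-hand side $\chi$ is evaluated only on $[0,a]$. So by (ii), two more layers of $a$ neurons and one final neuron compute $\chi(\xi)$, with coefficients at most $2a\le w$. Lemma~\ref{lem:normalize} with $k_0=4$ and $e=1$ shows that $h_Q$ is the restriction to $Z$ of a member of $\cN(n,w,k)$.

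Under the uniform distribution, $\langle h_Q,h_{Q'}\rangle=2^{-\rank(Q-Q')}$, with the rank taken over $\mathbb F_2$. A matrix of rank at most $j$ is the product of an $a\times j$ and a $j\times a$ matrix. So the correlation exceeds $2^{-a/4}$ with probability at most $2^{-a^2/2}$. Theorem~\ref{thm:lp} now applies with $D=\lfloor2^{a/64}\rfloor$ and $d=a$, and $D^d-2|Z|=2^{\Omega(n^2)}$.
\end{proof}

For $w=n$ and $k=10$ we have $N=\Theta(n^2)$. The sample bound is then optimal up to the constant in the exponent, as there are only $2^n$ inputs. By \eqref{eq:enum}, the size bound is optimal up to a factor $O(\log n)$ in the exponent.

\section{The role of network structure}\label{sec:structure}

The set $S^\epsilon(D,\Phi,\ell,f)$ of \cite{BMP} consists of the tuples formed by a sample of size $D$, a parameter vector and the resulting $D$ losses. The sample and the parameters lie on a grid of mesh at most $\epsilon/\mathcal L$, where $\mathcal L\ge1$ is the Lipschitz constant of $\ell(f(\cdot,\cdot),\cdot)$. Lemma~5.2 in the arXiv version of \cite{BMP} considers a network graph $\mathcal G$ with node computations in $[-1,1]$. For one output, it states that $\conv(S^\epsilon)$ has an extended formulation of size
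\begin{equation}\label{eq:tw}
D\,|E(\mathcal G)|\,(2\mathcal L/\epsilon)^{O(\operatorname{tw}(\mathcal G)\Delta(\mathcal G)+|V(\mathcal G)|+n)},
\end{equation}
where $\operatorname{tw}$ is the treewidth and $\Delta$ is the maximum degree. Take $n=k=w$ and $\epsilon=w^{-O(k)}$. The treewidth and the degree are $O(w)$, there are $O(w^2)$ neurons, and $\mathcal L=w^{O(k)}$ by Lemma~\ref{lem:count}. So \eqref{eq:tw} is $D\,2^{O(w^3\log w)}$. This bound cannot hold.

\begin{corollary}
Let $n=k=w$, and let $\epsilon=w^{-C_2k}$ for a large constant $C_2$. For some $D=w^{O(1)}$, every linear or semidefinite extended formulation of $\conv(S^\epsilon)$ has size $2^{\Omega(w^4\log w)}$. This remains true when node computations are required to lie in $[-1,1]$.
\end{corollary}

\begin{proof}
Fix a constant $q\ge8$ with $c_0c_12^q/q\ge C_0$. Use Lemma~\ref{lem:embed} with inputs in $\{\pm1\}^n$. Multiply the biases and first-layer weights of each $\phi_t$ by $0.99$. This puts all node computations in $[-0.99,0.99]$ and increases the losses at the points $(x(z),\pm1)$ by at most $0.01$. Choose $C_2$ so that rounding to the grid changes every loss and every node computation by at most $0.01$. The induction in Lemma~\ref{lem:count}(a) allows this even if the node values are rounded as well.

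Let $D=2m^q$, and assign one position of the sample to each pair $(x(z),y)$. Fix each data coordinate at the smallest or the largest grid value, according to its sign. This defines a face of $\conv(S^\epsilon)$. Let $P$ be its preimage in the extended formulation, and let $L_{z,y}$ be the corresponding loss coordinate minus $0.02$. We obtain a relaxation of $\cT(q,m)$ that is no larger than the formulation.

If its size is at most $2^{c_0c_1V}$, then by Theorem~\ref{thm:sdp} it $2^{-c_0c_1V}$-memorizes at least $C_0V$ inputs. But the loss vector of every point of the face is a convex combination of vectors within $0.01$ of loss vectors of networks. On the labeling of Lemma~\ref{lem:count}(b), its objective is therefore at least $1/3-0.03$, a contradiction. Finally, $V=\Theta(w^4\log w)$.
\end{proof}

The argument for \eqref{eq:tw} concatenates $D$ copies of a tree-decomposition. After this step the bags that contain a given weight need not form a subtree. The main theorem of \cite{BMP} keeps all weights in every bag and is not affected.

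\section{Training through small relaxations need not generalize}\label{sec:gen}

For the polytope of \cite{BMP}, every near-optimal solution generalizes once the sample size is a multiple of $V$ that depends on the accuracy, the confidence and the variance of the loss \cite[Section 6]{BMP}. Small relaxations admit no such guarantee, even on noiseless data.

To make this precise, suppose that every $u\in P$ comes with a predictor $F_u$ whose losses are controlled by the objective:
\begin{equation}\label{eq:pred}
\ell(F_u(x),y)\le L_{x,y}(u)+\epsilon\qquad\text{for all }(x,y).
\end{equation}
The predictor need not be a neural network. For instance, \eqref{eq:enum} has this property with $F_u=\sum_\phi u_\phi f(\cdot,\phi)$.

\begin{corollary}
In the setting of Main Theorem~\ref{thm:main}, consider a relaxation of size at most $2^{cV}$ that satisfies \eqref{eq:pred} with $\epsilon+2^{-cV}<1$. There is a distribution on which some network has zero risk and for which the following holds. For every sample of size at most $2^{c\nu}V/2$, some $(\epsilon+2^{-cV})$-optimal solution $u$ has $\E[\ell(F_u(x),y)]\ge1/2$.
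\end{corollary}

\begin{proof}
Let $X$ be the memorized set, and take the uniform distribution on $X\times\{1\}$. The constant network $1$ has zero risk. Given a sample, label its inputs $1$ and the rest of $X$ with $-1$, and let $u$ fit this labeling within $2^{-cV}$. The objective of $u$ on the sample is at most $2^{-cV}$. By \eqref{eq:pred}, no feasible point has objective below $-\epsilon$. For every $x\in X$ outside the sample, \eqref{eq:pred} gives $\ell(F_u(x),-1)<1$. Hence $F_u(x)<0$ and $\ell(F_u(x),1)\ge1$. These inputs make up at least half of $X$.
\end{proof}

\section{Conclusion and final remarks}\label{sec:conclusion}

For fully-connected ReLU networks, the exponential size of data-independent formulations of training is inherent. Allowing semidefinite constraints, improper predictors and a constant error changes only the constant in the exponent. For networks that are deep and wide relative to their input dimension, this remains true with exponentially many samples.

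Two questions remain open. First, we do not know whether Theorem~\ref{thm:lp} extends to semidefinite relaxations. Lemma~\ref{lem:gram} needs independent blocks, and this is why the depth and the width enter $\nu$. An extension would give the exponential sample bound for semidefinite programs at constant depth. Second, our lower bound does not grow as $\epsilon$ tends to zero, so it matches enumeration only for $\epsilon\ge w^{-O(k)}$.

\end{document}
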